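\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\av}[1]{[\![#1]\!]}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{A Splitting Number Determines the Communication Complexity of Distributed Nonconvex Optimization over Euclidean Sums of Any Block-Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the communication cost of distributed nonconvex optimization depends on the norm in which smoothness is measured. Powerball, sign and Muon updates are steepest descent directions for block-spectral norms, which depend only on the singular values of the parameter blocks. To every such norm $X$ we attach an elementary integer $\mu(X)$, its splitting number. Consider $n$ agents with exact gradients of $L_f$-smooth local costs, initial gap at most $\Delta$, and initial local gradients of mean square at most $L_f\Delta$. Let the network have Laplacian condition number at most $\chi$, with $\chi$ between an absolute constant and $n^2$. On Euclidean sums of arbitrarily many copies of $X$, and for small $\varepsilon$, we prove that the minimax number of rounds needed to reach an $\varepsilon$-stationary point is
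\[
\Theta\Big(\sqrt\chi\,\min\Big\{\ln\mu(X),\ \ln\frac{en}{\sqrt\chi}\Big\}\frac{L_f\Delta}{\varepsilon^2}\Big),
\]
with constants that do not depend on the norm. The lower bound covers randomized algorithms with arbitrary messages and any fixed query budget. The matching algorithm needs no bound on heterogeneity away from the initial point, but its local computations are not claimed to be efficient. For the Powerball norm $\ell_{1+1/\gamma}$ and its Schatten analogue, in unrestricted dimension, the formula holds with $1/\gamma$ in place of $\ln\mu(X)$.
\end{abstract}

\section{Introduction}

Many optimizers transform the gradient nonlinearly before taking a step. We ask what it costs to run them over a network. There are $n$ agents, placed on the vertices of an undirected graph, and their task is
\begin{equation}\label{eq:problem}
\min_x\ f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
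The cost $f_i$ is smooth, possibly nonconvex, and accessible only to agent $i$. Messages travel along one edge per round.

Zhang and Bailey \cite{ZB} proposed to accelerate a primal-dual method for \eqref{eq:problem} with the Powerball map $\sigma(g,\gamma)=\sgn(g)|g|^\gamma$ of \cite{Powerball}. They sought linear speedup on every connected graph without assuming that the local costs are similar, and they measured stationarity in the norm $\ell_{1+\gamma}$. This norm points to the source of the possible gain: the Powerball direction is the steepest descent direction for $\ell_{1+1/\gamma}$. In the same way, sign descent \cite{sign} corresponds to $\ell_\infty$ and Muon to the spectral norm \cite{BN}. On one machine, steepest descent needs $\mathcal O(L_f\Delta/\varepsilon^2)$ steps in every norm, and a well-chosen norm can save a power of the dimension.

Network acceleration, however, rests on the spectrum of the Laplacian, which is a Euclidean notion. In which norms can the two kinds of acceleration be combined at no cost, and what is the cost in the others? We answer this, in the high-dimensional regime, for all norms that depend only on the singular values of the parameter blocks.

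\subsection{Literature Review}

The Euclidean case is well understood. Scaman et al.\ \cite{Scaman} identified $\sqrt\chi$ as the optimal network factor for strongly convex problems, and Sun and Hong \cite{SunHong} studied the nonconvex case. Lu and De Sa \cite{LuDeSa} and Yuan et al.\ \cite{Yuan} determined the stochastic nonconvex rate up to logarithms.

Outside Euclidean geometry, recent lower bounds for sign descent \cite{Tao} and Muon \cite{ZhangLin} concern a single machine. For networks, \cite{SUDA} analyzes decentralized Muon in the nuclear norm, and \cite{Kao} studies consensus through power means. In any $d$-dimensional norm, the Euclidean gossip bound can be used at the price of a factor of order $\min\{\ln d,\ln n\}$, by equivalence of norms. We know of no published result that says, norm by norm, how much of this factor an optimization algorithm must pay.

The recursion of \cite{ZB} does not settle the question, because it transforms each local gradient before averaging. Take three agents, $0<\gamma<1$, $f_1=f_2=(x+1)^2/2$ and $f_3=(x-2^{1/\gamma})^2/2$. At $x=0$ the transformed gradients are $1,1,-2$. Suitable zero-sum dual variables therefore make $x=0$ an equilibrium of that recursion, although $f'(0)\ne0$. We do not use the convergence theorem of \cite{ZB}.

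Several of our tools have close relatives. The influence of the norm on spectral gaps is a theme of metric geometry \cite{Matousek,MN}. Approximate factorization through Hilbert space underlies Pisier's theory of curved spaces \cite{Pisier10}. Through complex interpolation, that theory covers uniformly convex lattices \cite{Pisier79} and Schatten classes with $1<p<\infty$, so the qualitative existence of such factorizations is not new. Our version is a direct construction with the right quantitative dependence on the norm, based on classical disjointness arguments for lattices \cite{LT}. Approximate factorizations are used for private mean estimation in \cite{ENU}, and our dyadic schedule is borrowed from private counting \cite{DNPR}. The idea of a randomly hidden chain in a nonconvex lower bound comes from \cite{Carmon}.

\subsection{Contributions}

Write $\Lambda=\ln(en/\sqrt\chi)$. The precise assumptions are in Section~\ref{sec:pre}.

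\subsubsection{}
For every block-spectral norm $X$, we give an algorithm that spends $\mathcal O(\sqrt\chi\min\{\ln\mu(X),\Lambda\})$ rounds per exact-gradient step, on average and after an initialization (Theorem~\ref{thm:upper}). With stochastic gradients it has linear speedup, at the price of one more logarithm in the rounds. Its messages exceed the parameter vector in length by a polylogarithmic factor. We count rounds and oracle calls, not arithmetic operations.

\subsubsection{}
For an arbitrary norm $X$ whose dual contains $\ell_1^m$ or $\ell_\infty^m$ with distortion at most $2$, we prove a lower bound of order $\sqrt\chi\min\{\ln(1+m),\Lambda\}L_f\Delta/\varepsilon^2$ (Theorem~\ref{thm:lower}). It holds on a worst-case graph, for a Euclidean sum of sufficiently many copies of $X$. The proof builds a chain in which every link forces the agents to solve a new averaging problem.

\subsubsection{}
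For every block-spectral norm the two bounds match up to absolute constants (Theorem~\ref{thm:main}). In this minimax sense, a norm and its dual are equally hard. Moreover, every family of block-spectral norms falls into one of two cases. If $\mu$ is bounded on the family, the accelerated Euclidean complexity is attainable. Otherwise no bound independent of $n$ holds for the family, even when $\chi$ is a constant.

\subsection{Outline}

Section~\ref{sec:pre} defines the model and the splitting number. Section~\ref{sec:alg} gives the algorithm and its analysis. Section~\ref{sec:lower} proves the lower bound and the characterization, and Section~\ref{sec:con} states what remains open. Three lemmas are proved in the appendices.

\noindent\textbf{Notations}: All spaces are real and finite-dimensional. The norm of $X$ is $\|\cdot\|$ and that of its dual $X^*$ is $\|\cdot\|_*$. The $\ell_r$ norm is $|\cdot|_r$. The Euclidean sum $X^N$ consists of the tuples $(x^1,\dots,x^N)$ with norm $(\sum_c\|x^c\|^2)^{1/2}$. For a family $\bs u=(u_1,\dots,u_n)$ held by the agents, $\bar u=\frac1n\sum_iu_i$ and $\nn{\bs u}=(\frac1n\sum_i\|u_i\|^2)^{1/2}$, and $\nn{\cdot}_*$ is defined likewise. A single vector is identified with the constant family. Constants hidden in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

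\section{Preliminaries}\label{sec:pre}

\subsection{Graph Theory}

Let $\mathcal G$ be a connected weighted graph on $n\ge2$ vertices with Laplacian $\mathcal L$. Its condition number is the ratio of the largest to the smallest positive eigenvalue of $\mathcal L$. Suppose that this ratio is at most $\chi$. For $\beta\in(0,1)$, a rescaled Chebyshev polynomial in $\mathcal L$ of degree at most $\lceil\sqrt\chi\ln(2/\beta)\rceil$ gives a matrix $W_\beta$ with
\begin{equation}\label{eq:cheb}
\big\|W_\beta-\tfrac1n\bs 1\bs 1^\top\big\|_{2\to2}\le\beta .
\end{equation}
Multiplication by $W_\beta$ takes as many rounds as its degree \cite{Scaman}.

If $\chi\le n^2$, the diameter of $\mathcal G$ is $\mathcal O(\sqrt\chi\Lambda)$. Indeed, any two balls $B,B'$ of radius $s=\lceil\sqrt\chi\rceil$ have at least $s$ vertices each. With $\beta=s/(2n)$, \eqref{eq:cheb} gives $\bs 1_B^\top W_\beta\bs 1_{B'}>0$. Their distance is therefore at most the degree of $W_\beta$.

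\subsection{Smooth Function}

\begin{definition}
A differentiable function $f$ is $L_f$-smooth for $\|\cdot\|$ if $\|\nabla f(x)-\nabla f(y)\|_*\le L_f\|x-y\|$ for all $x,y$.
\end{definition}

Such a function satisfies $f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac{L_f}2\|y-x\|^2$.

\subsection{Powerball Term and Block-Spectral Norms}

For $v\in X^*$, let $\mathcal J(v)\in X$ be a vector with
\begin{equation}\label{eq:J}
\|\mathcal J(v)\|=\|v\|_*,\qquad\ip v{\mathcal J(v)}=\|v\|_*^2 .
\end{equation}
For $X=\ell_{1+1/\gamma}$ this is the rescaled Powerball term $\mathcal J(v)=|v|_{1+\gamma}^{1-\gamma}\sigma(v,\gamma)$.

\begin{definition}
Let $X$ be a direct sum of spaces of rectangular matrices, called blocks. Its norm is \emph{block-spectral} if it is unchanged when any one block is multiplied on the left or right by an orthogonal matrix.
\end{definition}

With $1\times1$ blocks, these are all the norms that depend only on the absolute values of the coordinates. In general, let $\Phi$ be the restriction of the norm to diagonal blocks. It is invariant under sign changes and under permutations within blocks, and it is monotone in the absolute values of the coordinates. If $s(x)$ lists the singular values of all blocks, then $\|x\|=\Phi(s(x))$. Von Neumann's trace inequality gives $\|y\|_*=\Phi^*(s(y))$, where $\Phi^*$ is the dual of $\Phi$ \cite{Bhatia}.

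\begin{definition}
Let $\mu(\Phi)$ be the least integer $\mu\ge2$ such that any $\mu$ disjointly supported vectors of $\Phi$-norm at least $1$ have a sum of $\Phi$-norm at least $2$. The condition is vacuous when $\mu$ exceeds the number of coordinates. The \emph{splitting number} of $X$ is $\mu(X)=\max\{\mu(\Phi),\mu(\Phi^*)\}$.
\end{definition}

\begin{table}[!ht]
\caption{Examples of splitting numbers. Here $1/p+1/q=1$.}\label{tab:ex}
\centering
\begin{tabular}{lll}
\toprule
Norm & $\mu(X)$ & Order of $\ln\mu(X)$\\
\midrule
$\ell_p^d$, or Schatten-$p$ on $d\times d$ matrices & $\min\{\lceil2^{\max(p,q)}\rceil,d+1\}$ & $\min\{\max(p,q),\ln(1+d)\}$\\
Largest Frobenius norm among $k$ layers & $k<\mu\le3k+1$ & $\ln(1+k)$\\
Euclidean norm of the top $k$ of $d$ singular values & $\lfloor d/k\rfloor<\mu\le\lceil4d/k\rceil$ & $\ln(1+d/k)$\\
\bottomrule
\end{tabular}
\end{table}

The first row of Table~\ref{tab:ex} is immediate. In the second, among $3k+1$ vectors some four attain their norm in the same layer. In the third, the four smallest of $\lceil4d/k\rceil$ disjoint supports have at most $k$ coordinates in total. The lower estimates use one vector per layer, and flat vectors with $k$ coordinates, respectively. In both rows $\Phi(\sum z_j)^2\le\sum\Phi(z_j)^2$ for disjoint $z_j$, so $\mu(\Phi^*)\le4$ by duality.

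\subsection{Assumptions}

\begin{assumption}\label{as:graph}
The graph is connected and has condition number at most $\chi$, where $\chi\le n^2$.
\end{assumption}

\begin{assumption}\label{as:smooth}
Every $f_i$ is $L_f$-smooth.
\end{assumption}

\begin{assumption}\label{as:init}
We have $f(0)-\inf f\le\Delta$ and $\frac1n\sum_i\|\nabla f_i(0)\|_*^2\le\zeta^2$.
\end{assumption}

\begin{assumption}\label{as:noise}
Oracle calls use independent randomness and return unbiased gradients. For any $M$ calls at fixed points, by any agents, the average $\xi$ of their errors satisfies $\E\|\xi\|_*^2\le\varsigma_M^2$.
\end{assumption}

An \emph{exact oracle} returns $f_i(x)$ and $\nabla f_i(x)$, so that $\varsigma_M=0$.

The agents know the graph, the norm and the parameters, and they may share randomness. In each round they send arbitrary messages to their neighbors. Before each round, and after the last one, each agent may compute freely and make up to $Q$ adaptive oracle calls. The budget $Q\ge1$ is arbitrary but fixed, and the dimension in the lower bound may depend on it. An algorithm is \emph{$\varepsilon$-accurate} if on every instance its outputs $\hat x_i$ satisfy $\frac1n\sum_i\E\|\nabla f(\hat x_i)\|_*^2\le\varepsilon^2$.

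\section{Proposed Algorithm}\label{sec:alg}

Throughout this section $X$ is block-spectral, the variable lies in $X^N$ for some $N\ge1$, and
\[
\kappa=\min\{\ln\mu(X),\Lambda\}.
\]

\subsection{Algorithm Description}

The algorithm calls a routine $\Avg(\bs u,\delta)$, which gives each agent an estimate of $\bar u$. It is applied to both primal and dual vectors; in the dual case the two norms exchange roles.

If $\ln\mu(X)>\Lambda$, the routine computes $\bar u$ exactly along a breadth-first spanning tree. Otherwise it uses the nonlinear maps $\psi,\varphi$ and the number $\Gamma$ of Lemma~\ref{lem:factor} below, at accuracy $\delta/8$. The agents apply $W_\beta$, with $\beta=\delta/(8\Gamma)$, to the vectors $\psi(u_i)$. Agent $i$ receives a vector $h_i$ and returns
\begin{equation}\label{eq:decode}
z_i\in\operatorname*{argmin}_z\ \sup_{\|y\|_*\le1}\big|\ip yz-\ip{\varphi(y)}{h_i}\big| .
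\end{equation}
The objective is finite, convex and coercive, so a minimizer exists.

This routine need not preserve the mean, so its errors would accumulate in ordinary gradient tracking. We therefore arrange the updates in a binary tree. For $k\ge1$, let $2^{\nu(k)}$ be the largest power of two dividing $k$, and put $k^-=k-2^{\nu(k)}$. The updates are
\begin{subequations}
\begin{align}
\bs x_k&=\bs x_{k^-}-\eta\Avg\Big(\sum_{t=k^-}^{k-1}\bs u_t,\ \delta4^{-\nu(k)}\Big),\label{eq:x}\\
\bs v_k&=\bs v_{k^-}+\Avg\big(\bs g_k-\bs g_{k^-},\ \delta4^{-\nu(k)}\big).\label{eq:v}
\end{align}
\end{subequations}
Long increments are averaged more accurately, but they occur rarely.

\begin{algorithm}[!ht]
\caption{Distributed steepest descent with dyadic tracking}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: step size $\eta$, accuracies $\delta_0,\delta$, batch size $B\le Q$, horizon $K$.
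\FOR{$k=0,\dots,K-1$}
\STATE Set $\bs x_0=0$ if $k=0$; otherwise compute $\bs x_k$ from \eqref{eq:x}.
\STATE Each agent $i$ averages $B$ oracle gradients at $x_{i,k}$ to obtain $g_{i,k}$.
\STATE Set $\bs v_0=\Avg(\bs g_0,\delta_0)$ if $k=0$; otherwise compute $\bs v_k$ from \eqref{eq:v}.
\STATE Each agent $i$ sets $u_{i,k}=\mathcal J(v_{i,k})$.
\ENDFOR
\STATE \textbf{Output}: $\bs x_k$ for a uniformly random $k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Let $X$ be block-spectral, and let Assumptions~\ref{as:graph}--\ref{as:noise} hold on $X^N$. With $\eta=1/(2L_f)$ and $0<\delta_0\le\delta\le1/9$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\E\|\nabla f(x_{i,k})\|_*^2\le40\Big(\frac{L_f\Delta}K+\big(\varsigma_{nB}+4\delta\varsigma_B+\delta_0\zeta\big)^2\Big).
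\end{equation}
It uses $KB$ oracle calls per agent and $\mathcal O\big(\kappa\sqrt\chi\,(K\ln\frac1\delta+\ln\frac1{\delta_0})\big)$ rounds.
\end{theorem}

The proof needs three lemmas. For $\delta\in(0,1/2]$, put $m_\delta=\mu(X)^{\lceil\log_2(2/\delta)\rceil}$. The first lemma gives each vector an envelope above which no dual vector has much effect on it.

\begin{lemma}\label{lem:env}
Let $s\ge0$ and $\Phi(s)\le1$. There is a vector $e\ge0$ with $\ip es\le2m_\delta^2/\delta$ such that
\begin{equation}\label{eq:env}
\sum_{a:\,t_a>e_a}s_at_a\le\delta\qquad\text{whenever }t\ge0\text{ and }\Phi^*(t)\le1 .
\end{equation}
The same holds with $\Phi$ and $\Phi^*$ exchanged.
\end{lemma}

\begin{proof}
Write $m=m_\delta$. By repeatedly grouping vectors $\mu(X)$ at a time, we see that $m$ disjoint vectors of norm at least $1$ have a sum of norm at least $2/\delta$.

Start with $e^0=0$. If \eqref{eq:env} fails for $e^{j-1}$, choose a violating vector $t^j$ and set
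\[
I_j=\{a:t^j_a>e^{j-1}_a\},\qquad e^j=\frac{2m}\delta(t^1+\dots+t^j).
\]
Suppose that this happens for $j=1,\dots,m$. For $i<j$ we have $t^i\le\frac\delta{2m}t^j$ on $I_j$, and hence $\sum_{a\in I_j}s_at^i_a\le\frac\delta{2m}$. The disjoint sets $I_i'=I_i\setminus\bigcup_{j>i}I_j$ therefore satisfy $\sum_{a\in I_i'}s_at^i_a>\delta/2$. So each restriction of $s$ to a set $I_i'$ has norm greater than $\delta/2$. This forces $\Phi(s)>1$, a contradiction.

Thus some $e^j$ with $j<m$ satisfies \eqref{eq:env}, and $\ip{e^j}s\le2mj/\delta$.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $\delta\in(0,1/2]$ and $\Gamma=8m_\delta^2/\delta$. There are maps $\psi$ on $X^N$ and $\varphi$ on its dual, with values in a common Euclidean space, such that for all $x,y$,
\begin{equation}\label{eq:factor}
|\psi(x)|_2\le\sqrt\Gamma\|x\|,\qquad|\varphi(y)|_2\le\sqrt\Gamma\|y\|_*,\qquad\big|\ip yx-\ip{\varphi(y)}{\psi(x)}\big|\le3\delta\|x\|\|y\|_* .
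\end{equation}
That space has dimension $Nd\lceil\log_2(d/\delta)\rceil^2$, where $d=\dim X$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

\begin{lemma}\label{lem:avg}
For $\delta\in(0,1/2]$, the output $\bs z=\Avg(\bs u,\delta)$ satisfies $\nn{\bs z-\bar u}\le\delta\nn{\bs u}$. It is computed in $\mathcal O(\kappa\sqrt\chi\ln\frac1\delta)$ rounds. The same holds in the dual norm.
\end{lemma}

\begin{proof}
Exact averaging takes at most twice the diameter, which is $\mathcal O(\sqrt\chi\Lambda)$ rounds. In the other case, let $h=\frac1n\sum_j\psi(u_j)$. By \eqref{eq:factor} at accuracy $\delta/8$, the objective in \eqref{eq:decode} at $z=\bar u$ is at most
\[
\tfrac38\delta\nn{\bs u}+\sqrt\Gamma\,|h_i-h|_2 .
\]
Its value at $z_i$ is no larger, so $\|z_i-\bar u\|$ is at most twice this quantity. By \eqref{eq:cheb}, the root mean square of $|h_i-h|_2$ is at most $\beta\sqrt\Gamma\nn{\bs u}$. Hence $\nn{\bs z-\bar u}\le2(\frac38\delta+\beta\Gamma)\nn{\bs u}=\delta\nn{\bs u}$. Finally, $\ln(2/\beta)=\mathcal O(\ln\mu(X)\ln\frac1\delta)$. The dual case follows because \eqref{eq:factor} is symmetric.
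\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define $y_k=-\eta\sum_{t<k}\bar u_t$ and $U_k=\nn{\bs u_k}=\nn{\bs v_k}_*$. Let $\mathcal C(k)$ be the set of positive terms of the sequence $k,k^-,(k^-)^-,\dots$. The intervals $[l^-,l)$ with $l\in\mathcal C(k)$ partition $[0,k)$, and the numbers $\nu(l)$ are distinct. Put
\[
S_k=\sum_{l\in\mathcal C(k)}4^{-\nu(l)}\sum_{t=l^-}^{l-1}U_t .
\]
The nonnegative matrix that maps $(U_t)$ to $(S_k)$ has row sums at most $\sum_j4^{-j}2^j=2$. Its column sums are also at most $2$. Indeed, for given $t$ and $j$, at most one $l$ has $\nu(l)=j$ and $t\in[l^-,l)$, and this $l$ lies in $\mathcal C(k)$ only when $l\le k<l+2^j$. The Schur test gives
\begin{equation}\label{eq:schur}
\sum S_k^2\le4\sum U_k^2,
\end{equation}
where unmarked sums run over $0\le k<K$.

By \eqref{eq:x} and Lemma~\ref{lem:avg},
\begin{equation}\label{eq:cons}
\nn{\bs x_k-y_k}\le\delta\eta S_k,\qquad\nn{\bs x_l-\bs x_{l^-}}\le2\eta\sum_{t=l^-}^{l-1}U_t .
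\end{equation}
Let $\xi_{i,k}=g_{i,k}-\nabla f_i(x_{i,k})$. Telescoping \eqref{eq:v} along $\mathcal C(k)$, and using smoothness and \eqref{eq:cons}, we get
\[
\nn{\bs v_k-\bar g_k}_*\le2\delta\eta L_fS_k+\delta\sum_{l\in\mathcal C(k)}4^{-\nu(l)}\big(\nn{\bs\xi_l}_*+\nn{\bs\xi_{l^-}}_*\big)+\delta_0\big(\zeta+\nn{\bs\xi_0}_*\big).
\]
Also $\|\bar g_k-\nabla f(y_k)\|_*\le\delta\eta L_fS_k+\|\bar\xi_k\|_*$. Hence
\[
V_k:=\nn{\bs v_k-\nabla f(y_k)}_*\le\tfrac32\delta S_k+Z_k,
\]
where $Z_k$ collects the terms containing $\xi$ or $\zeta$. Assumption~\ref{as:noise}, applied conditionally on the past, and Minkowski's inequality give $(\E Z_k^2)^{1/2}\le\varsigma_{nB}+4\delta\varsigma_B+\delta_0\zeta$. By \eqref{eq:schur} and $18\delta^2\le1/4$,
\begin{equation}\label{eq:V}
\sum V_k^2\le\tfrac14\sum U_k^2+2\sum Z_k^2 .
\end{equation}

By \eqref{eq:J}, $\ip{\nabla f(y_k)}{\bar u_k}\ge U_k^2-U_kV_k$. Smoothness then yields
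\[
f(y_{k+1})\le f(y_k)-\eta U_k^2+\eta U_kV_k+\tfrac14\eta U_k^2\le f(y_k)-\tfrac12\eta U_k^2+\eta V_k^2 .
\]
Thus $\sum U_k^2\le4L_f\Delta+2\sum V_k^2$. Combining this with \eqref{eq:V} gives
\[
\sum U_k^2\le8L_f\Delta+8\sum Z_k^2,\qquad\sum V_k^2\le2L_f\Delta+4\sum Z_k^2 .
\]
The root mean square over $i$ of $\|\nabla f(x_{i,k})\|_*$ is at most $U_k+V_k+\delta S_k/2$. By \eqref{eq:schur}, the squares of these bounds sum to at most
\[
3(1+\delta^2)\sum U_k^2+3\sum V_k^2\le40\Big(L_f\Delta+\sum Z_k^2\Big).
\]
Taking expectations proves \eqref{eq:rate}. The round count follows from Lemma~\ref{lem:avg} and $\sum_{k=1}^{K-1}\nu(k)\le K$.
\end{proof}

\begin{remark}[Linear speedup]
Let $X=\ell_{1+1/\gamma}$ with $\gamma\in[0,1]$, and let $N=1$. Suppose that coordinate $a$ of the oracle has variance at most $\sigma_a^2$, and put $\varsigma=|(\sigma_a)_a|_{1+\gamma}$. Minkowski's inequality gives $\varsigma_M\le\varsigma/\sqrt M$. Take $\delta$ of order $\min\{1,\varepsilon/\varsigma\}$ and $\delta_0$ of order $\min\{\delta,\varepsilon/\zeta\}$. Then \eqref{eq:rate} reaches $\varepsilon^2\le L_f\Delta$ after
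\[
T=\mathcal O\Big(\frac{L_f\Delta\varsigma^2}{n\varepsilon^4}+\frac{L_f\Delta}{\varepsilon^2}\Big)
\]
oracle calls per agent. This is the rate $\mathcal O(1/\sqrt{nT})$ for the squared $\ell_{1+\gamma}$ norm that was sought in \cite{ZB}, with no explicit dependence on the dimension. The rounds per step grow by a factor $\mathcal O(\ln(2+\varsigma/\varepsilon))$, which we do not claim to be optimal.
\end{remark}

\section{Lower Bound and Optimality}\label{sec:lower}

\subsection{Main Results}

In this section the oracles are exact, and the parameters satisfy
\begin{equation}\label{eq:regime}
\chi_0\le\chi\le n^2,\qquad\varepsilon^2\le c_0L_f\Delta,\qquad\zeta^2=L_f\Delta,
\end{equation}
for suitable absolute constants $\chi_0\ge1$ and $c_0\in(0,1]$.

\begin{theorem}\label{thm:lower}
Let $X$ be any normed space. Suppose that, for $r=1$ or $r=\infty$, a linear map $A:\R^m\to X^*$ satisfies $\frac12|z|_r\le\|Az\|_*\le|z|_r$ for all $z$. Under \eqref{eq:regime}, for every $Q$ there are a graph satisfying Assumption~\ref{as:graph} and a Euclidean sum of copies of $X$ with the following property. Every algorithm that is $\varepsilon$-accurate under Assumptions~\ref{as:smooth} and~\ref{as:init} needs
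\[
\Omega\Big(\sqrt\chi\,\min\{\ln(1+m),\Lambda\}\frac{L_f\Delta}{\varepsilon^2}\Big)
\]
rounds.
\end{theorem}

Let $R^*(X)$ be the least $R$ such that, for every $N$ and every graph satisfying Assumption~\ref{as:graph}, some $R$-round algorithm is $\varepsilon$-accurate on $X^N$ under Assumptions~\ref{as:smooth} and~\ref{as:init}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime} and fix any $Q\ge1$.
\begin{enumerate}
\item[(a)] For every block-spectral norm $X$,
\[
R^*(X)=\Theta\Big(\sqrt\chi\,\min\{\ln\mu(X),\Lambda\}\frac{L_f\Delta}{\varepsilon^2}\Big).
\]
\item[(b)] Let $\gamma\in[0,1]$ and $p=1+1/\gamma$, with $1/0=\infty$. In the definition of $R^*$, replace the spaces $X^N$ by the spaces $\ell_p^d$, or by the Schatten-$p$ spaces of $d\times d$ matrices, with $d$ arbitrary. Then the complexity is $\Theta\big(\sqrt\chi\min\{1/\gamma,\Lambda\}L_f\Delta/\varepsilon^2\big)$.
\end{enumerate}
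\end{theorem}

\subsection{The Hard Instance}

On $\R^b$, let $|z|_\diamond=|z|_\infty$ if $r=\infty$, and $|z|_\diamond=b^{-1/2}|z|_1$ if $r=1$. In both cases
\begin{equation}\label{eq:diamond}
b^{-1/2}|z|_2\le|z|_\diamond\le|z|_2 .
\end{equation}
We first need data whose mean no agent can infer from a large neighborhood.

\begin{lemma}\label{lem:field}
Let $\chi_0\le\chi\le n^2$, $m\ge1$ and $r\in\{1,\infty\}$. There are a graph satisfying Assumption~\ref{as:graph}, positive integers $b\le m$ and $D=\Omega(\sqrt\chi\min\{\ln(1+m),\Lambda\})$, and random vectors $F(1),\dots,F(n)\in\R^b$ on a finite uniform probability space, with the following properties. Here $\bar F=\frac1n\sum_iF(i)$.
\begin{enumerate}
\item[(i)] Always $|F(i)|_\diamond\le1$ and $|\bar F|_2\le3$. Also $\E F(i)=0$.
\item[(ii)] For every $i$, some involution of the probability space leaves $F$ unchanged within distance $D$ of $i$, and always changes $\bar F$ by at least $1/4$ in $|\cdot|_\diamond$.
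\item[(iii)] If $r=1$, each $F(i)$ is deterministic up to sign.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:field}.
\end{proof}

Take independent copies $F_k^c$ of this field, for $k=1,\dots,K$ and $c=1,\dots,N$. On $(\R^b)^N$ we use the inner product $\frac1N\sum_c\ip{w^c}{z^c}$, and write $|\cdot|$ for its norm. Gradients and distances refer to this inner product. Put
\[
\av w=\frac1N\sum_c|w^c|_\diamond\le|w|,\qquad\alpha=\frac1{100},\qquad C_k=\{w:\av{w-\bar F_k}\le\alpha\},
\]
where $\bar F_k=(\bar F_k^c)_c$. The convex set $C_k$ consists of the good estimates of $\bar F_k$.

Fix three smooth scalar functions.
\begin{itemize}
\item The gate $G:[0,\infty)\to[0,1]$ equals $0$ on $[0,\alpha/2]$ and $1$ on $[\alpha,\infty)$.
\item The function $\tau$ has compact support, equals the identity on $[-\tau_0,\tau_0]$, and satisfies $|\tau|\le2\tau_0$. The absolute constant $\tau_0\in(0,1/4]$ is chosen so that $2\tau_0\max|G'|\le\alpha/4$.
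\item The cutoff $\theta:[0,\infty)\to[0,1]$ equals $1$ on $[0,30\sqrt b]$, vanishes beyond some $R_b$, and satisfies $t|\theta'(t)|+t^2|\theta''(t)|\le b^{-1/2}$. A slowly varying function of $\ln t$ has these properties.
\end{itemize}
For $w=(w_1,\dots,w_K)$ with $w_k\in(\R^b)^N$, define
\[
\ell_{k,i}(w_k)=\frac1N\sum_c\theta(|w_k^c|_2)\ip{F_k^c(i)}{w_k^c},\qquad G_k(w_k)=G(\dist(w_k,C_k)),\qquad G_0=0,
\]
and
\begin{equation}\label{eq:h}
h_i(w)=\frac12\sum_{k=1}^K|w_k|^2+\sum_{k=1}^K\Big[G_{k-1}(w_{k-1})\,\tau\big(\ell_{k,i}(w_k)\big)-\ell_{k,i}(w_k)\Big],\qquad h=\frac1n\sum_ih_i .
\end{equation}
We call the $k$th bracket link $k$. It vanishes when $G_{k-1}=1$ and $|\ell_{k,i}|\le\tau_0$. An agent will therefore see nothing of $F_k$ until it has estimated the mean of $F_{k-1}$.

\begin{lemma}\label{lem:chain}
Let $|w|_{(i)}^2=\sum_k\frac1N\sum_c\big(|w_k^c|_2^2+\ip{F_k^c(i)}{w_k^c}^2\big)$. There is an absolute constant $C_1\ge1$ such that, for every realization:
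\begin{enumerate}
\item[(i)] $h_i$ is $C_1$-smooth for $|\cdot|_{(i)}$, its gradient at $0$ has dual norm at most $\sqrt K$, and $h(0)-\inf h\le5K$.
\item[(ii)] If $w_K\notin C_K$, then $\av{\nabla_{w_k}h(w)}\ge\alpha/2$ for some $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) \emph{Transfer to $X$.} Restrict $A$ to $b$ coordinates and, if $r=1$, multiply it by $b^{-1/2}$. Then $\frac12|z|_\diamond\le\|Az\|_*\le|z|_\diamond$. Give the tuples $x=(x_k^c)$ the norm $(\sum_k\frac1N\sum_c\|x_k^c\|^2)^{1/2}$ and the pairing with the same weights. This space is isometric to $X^{KN}$.

Set $w_k^c=A^\top x_k^c$ and $\tilde f_i(x)=h_i(w)$, and let $\tilde f$ be the average of the $\tilde f_i$. Both $|A^\top x_k^c|_2$ and $|\ip{F_k^c(i)}{A^\top x_k^c}|$ are at most $\|x_k^c\|$. The components of $\nabla\tilde f$ are $A(\nabla_{w_k}h)^c$. Hence
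\begin{equation}\label{eq:transfer}
|w|_{(i)}^2\le2\|x\|^2,\qquad\|\nabla\tilde f(x)\|_*\ge\tfrac12\max_k\av{\nabla_{w_k}h(w)} .
\end{equation}
The rest of the proof uses the linear map $x\mapsto w$ only through \eqref{eq:transfer}. By Lemma~\ref{lem:chain}, each $\tilde f_i$ is $2C_1$-smooth and $\|\nabla\tilde f_i(0)\|_*^2\le2K$. The initial gap is at most $5K$. Moreover, $\|\nabla\tilde f(x)\|_*\ge\alpha/4$ unless $w_K\in C_K$.

(ii) \emph{Each link takes $D$ rounds.} Consider an algorithm with fewer than $KD$ rounds, and condition on its internal randomness. Treat its outputs as additional queries. Stage $t$ denotes the computation that follows $t$ rounds.

Define a surrogate run as follows. At a stage $t$ with $jD\le t<(j+1)D$, the oracle omits from \eqref{eq:h} all links $k\ge j+2$. The answers given to agent $i$ then depend only on $F_1,\dots,F_j$ and $F_{j+1}(i)$. By induction on $t$, any query $w$ of agent $i$ at this stage is determined by $F_1,\dots,F_j$ and by the values of $F_{j+1}$ within distance $t-jD<D$ of $i$.

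Fix such a query and an index $k\ge j+1$. Condition on the other fields, and on the orbit of each $F_k^c$ under the involution for $i$ in Lemma~\ref{lem:field}. This determines $w$. The fields $F_k^c$ remain independent and uniform on their two-point orbits. For each $c$, at least one of the two points gives $|w_k^c-\bar F_k^c|_\diamond\ge1/8$. By Hoeffding's inequality, this occurs for at least $N/4$ indices $c$, except with probability $e^{-N/8}$. Since $1/32>2\alpha$,
\begin{equation}\label{eq:bad1}
\Pr\big(\av{w_k-\bar F_k}\le2\alpha\big)\le e^{-N/8}\qquad(k\ge j+1).
\end{equation}
For $k\ge j+2$, the query is independent of $F_k$. Given $w$, the quantity $\ell_{k,i}(w_k)$ is then an average of $N$ independent centered terms bounded by $\sqrt bR_b$. Thus
\begin{equation}\label{eq:bad2}
\Pr\big(|\ell_{k,i}(w_k)|\ge\tau_0\big)\le\frac{bR_b^2}{N\tau_0^2}\qquad(k\ge j+2).
\end{equation}

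There are at most $n(Q+1)KD$ queries, and this number does not depend on $N$. For large $N$, with probability at least $1/2$, none of the events in \eqref{eq:bad1} and \eqref{eq:bad2} occurs for any query. In that case $\dist(w_k,C_k)>\alpha$ for all $k\ge j+1$, because $\av\cdot\le|\cdot|$. Every omitted link then vanishes in a neighborhood of the query. The true run therefore coincides with the surrogate run. Since $j\le K-1$, all of its outputs satisfy $w_K\notin C_K$.

(iii) \emph{Scaling.} Put
\[
\lambda=\frac{8\varepsilon}\alpha,\qquad K=\Big\lfloor\frac{L_f\Delta}{10C_1\lambda^2}\Big\rfloor,\qquad f_i(x)=\frac{2C_1\lambda^2}{L_f}\,\tilde f_i\Big(\frac{L_fx}{2C_1\lambda}\Big).
\]
For small $c_0$ we have $K\ge1$ and $K=\Omega(L_f\Delta/\varepsilon^2)$. Assumptions~\ref{as:smooth} and~\ref{as:init} hold for every realization. With probability at least $1/2$, every output has $\|\nabla f(\hat x_i)\|_*\ge\lambda\alpha/4=2\varepsilon$. The expected mean square is therefore at least $2\varepsilon^2$. The same is then true for some fixed realization of the fields, so the algorithm is not $\varepsilon$-accurate.
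\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, apply Theorem~\ref{thm:upper} with $B=1$, $\delta=1/9$, $\delta_0=\varepsilon/(9\zeta)$ and $K=\lceil80L_f\Delta/\varepsilon^2\rceil$. The right side of \eqref{eq:rate} is at most $\varepsilon^2$, and $\ln(1/\delta_0)=\mathcal O(K)$. In part (b), Table~\ref{tab:ex} gives $\ln\mu(X)=\mathcal O(1/\gamma)$.

For the lower bound in (a), let $m=\mu(X)-1$. For one of the norms $\Phi$ and $\Phi^*$, there are disjoint vectors $z_1,\dots,z_m$ of norm at least $1$ whose sum has norm less than $2$. We view vectors as tuples of diagonal blocks.

If that norm is $\Phi^*$, monotonicity gives $|a|_\infty\le\Phi^*(\sum a_jz_j)\le2|a|_\infty$. Theorem~\ref{thm:lower} applies with $r=\infty$ and $Aa=\frac12\sum a_jz_j$.

If it is $\Phi$, choose $y_j$ supported on the support of $z_j$, with $\Phi^*(y_j)=1$ and $\ip{y_j}{z_j}\ge1$. Testing against $\sum\sgn(a_j)z_j$ gives $\frac12|a|_1\le\Phi^*(\sum a_jy_j)\le|a|_1$. Theorem~\ref{thm:lower} applies with $r=1$.

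For the lower bound in (b), take $X=\ell_p^m$ with $m=\min\{\lfloor2^p\rfloor,n\}$. The identity map satisfies the hypothesis of Theorem~\ref{thm:lower} with $r=1$, and $\ln(1+m)=\Omega(\min\{1/\gamma,\Lambda\})$. We change only the map $x\mapsto w$ in step (i). Let $x$ consist of vectors $x^{c,\omega}\in\ell_p^m$, indexed by $c\le N$ and $\omega\in\{-1,1\}^K$. With uniform averages over these indices, define
\[
\|x\|=\big(\E_{c,\omega}|x^{c,\omega}|_p^p\big)^{1/p},\qquad w_k^c=\E_\omega\big[\omega_kA^\top x^{c,\omega}\big],
\]
using the maximum when $p=\infty$. This space is isometric to some $\ell_p^d$.

By Lemma~\ref{lem:field}(iii), the vectors $F_k^c(i)$ for a given $i$ agree up to sign. Bessel's inequality and $p\ge2$ therefore give $|w|_{(i)}^2\le2\E_{c,\omega}|x^{c,\omega}|_p^2\le2\|x\|^2$. For the averaged pairing, the gradient has components $\sum_k\omega_kA(\nabla_{w_k}h)^c$. Its dual norm is at least the average $\ell_{1+\gamma}$ norm of these components. By Jensen's inequality, this is at least $\frac12\av{\nabla_{w_k}h}$ for every $k$. Thus \eqref{eq:transfer} holds, and steps (ii) and (iii) are unchanged.

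For Schatten spaces, compose this instance with the map that extracts the diagonal. That map is a contraction onto $\ell_p^d$, and the resulting gradients are diagonal matrices with the same dual norms.
\end{proof}

\section{Conclusion}\label{sec:con}

With exact gradients and in the regime \eqref{eq:regime}, the minimax communication cost on Euclidean sums of a block-spectral norm depends on that norm only through its splitting number, up to absolute constants. For the Powerball geometry the extra cost is a factor $\min\{1/\gamma,\Lambda\}$. Every fixed $\gamma>0$ thus keeps the accelerated dependence $\sqrt\chi$, whereas the sign and spectral geometries must pay the full logarithm.

Three questions remain open. The first is the complexity for arbitrary norms. There, Theorem~\ref{thm:lower} still applies, and John's theorem gives \eqref{eq:factor} with $\Gamma=\dim X$, but the resulting bounds need not match. The second is whether the maps in Lemma~\ref{lem:factor} and the decoder \eqref{eq:decode} can be replaced by efficiently computable ones for all block-spectral norms. The third is the exact tradeoff between samples and rounds for stochastic oracles in these norms.

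\appendices

\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

\begin{proof}
It suffices to treat $N=1$ and $\|x\|=\|y\|_*=1$. The maps then extend by positive homogeneity, and to $X^N$ by concatenation. The Cauchy--Schwarz inequality preserves \eqref{eq:factor}.

Rescale each block of $X$ so that its coordinate vectors have $\Phi$-norm $1$, and rescale the dual blocks inversely. The coordinate vectors then also have $\Phi^*$-norm $1$. In particular, all singular values of $x$ and $y$ are at most $1$.

(i) \emph{Construction.} Take blockwise singular value decompositions
\[
x=\sum_as_aP_a,\qquad y=\sum_bt_bP_b',
\]
including the zero singular values. Each of the families $(P_a)$ and $(P_b')$ consists of rank-one matrices and is orthonormal for the Frobenius inner product. Let $e$ be the envelope of $s$ from Lemma~\ref{lem:env}, and let $e'$ be the envelope of $t$ with the norms exchanged.

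Say that a number has level $l$ if it lies in $(2^{-l-1},2^{-l}]$. For $0\le l,l'<\lceil\log_2(d/\delta)\rceil$, set
\[
\psi_{l,l'}(x)=2^{(l-l')/2}\!\!\sum_{\substack{a:\ s_a\text{ has level }l\\2^{-l'-1}<e_a}}\!\!s_aP_a,\qquad
\varphi_{l,l'}(y)=2^{(l'-l)/2}\!\!\sum_{\substack{b:\ t_b\text{ has level }l'\\2^{-l-1}<e_b'}}\!\!t_bP_b' .
\]
The maps $\psi$ and $\varphi$ list these components. Each depends only on its own argument.

If $s_a$ has level $l$, then $2^ls_a\le1$. The sum of $2^{-l'}$ over all $l'$ with $2^{-l'}<2e_a$ is at most $4e_a$. Therefore
\[
|\psi(x)|_2^2\le4\sum_as_ae_a\le\Gamma .
\]
The same estimate holds for $\varphi(y)$.

(ii) \emph{Approximation error.} Put $c_{ab}=\ip{P_a}{P_b'}$, so that $\ip yx=\sum_{a,b}s_at_bc_{ab}$. The product $\ip{\varphi(y)}{\psi(x)}$ is the same sum with some pairs omitted. A pair can be omitted only if
\begin{equation}\label{eq:omit}
t_b>e_a,\qquad\text{or}\qquad s_a>e_b',\qquad\text{or}\qquad\min\{s_a,t_b\}\le\delta/d .
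\end{equation}

The number $c_{ab}$ is zero when $a$ and $b$ belong to different blocks. Within a block, it is the inner product of the left singular vectors times that of the right singular vectors. By the Cauchy--Schwarz and Bessel inequalities, all row and column sums of $(|c_{ab}|)$ are at most $1$. Such a matrix is bounded entrywise by a doubly stochastic matrix. By Birkhoff's theorem, applied in each block, it is therefore bounded by a convex combination of block-preserving permutation matrices \cite{Bhatia}. Consequently
\[
\sum_{a,b:\ t_b>e_a}s_at_b|c_{ab}|\le\max_\pi\sum_{a:\ t_{\pi(a)}>e_a}s_at_{\pi(a)}\le\delta,
\]
where $\pi$ ranges over these permutations. The last step uses \eqref{eq:env} and the invariance of $\Phi^*$ under $\pi$.

The second kind of pair in \eqref{eq:omit} contributes at most $\delta$ in the same way. The third contributes at most $(\delta/d)\sum_{a,b}|c_{ab}|\le\delta$. The total error is at most $3\delta$.
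\end{proof}

\section{Proof of Lemma~\ref{lem:field}}\label{app:field}

\begin{proof}
We use a standard fact about expanders \cite{HLW}. There is an absolute constant $c_1>0$ such that, for every even $n_0\ge4$, some $3$-regular graph $\mathcal H$ on $n_0$ vertices has second smallest Laplacian eigenvalue at least $c_1$.

(i) \emph{The graph.} Let $c_2>0$ be a small absolute constant. For large $\chi_0$, we can choose a positive multiple $s$ of $16$ with $c_2\sqrt\chi/2\le s\le c_2\sqrt\chi$. Since $n/s\ge1/c_2$, there is an even $n_0\ge4$ with
\[
\frac{n_0(3s-1)}2\le n\le\frac{n_0(6s-1)}2 .
\]
In particular, $n/(3s)\le n_0\le n/s$ and $\ln n_0\ge\Lambda$.

Replace each edge of $\mathcal H$ by a path whose length is between $s$ and $2s$. The displayed bounds are the smallest and largest possible numbers of vertices, so the lengths can be chosen to give exactly $n$ vertices. Call the resulting unweighted graph $\mathcal G$. We call the vertices of $\mathcal H$ branch vertices.

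Let $x\in\R^n$ have mean zero over the branch vertices, and let $\mathcal D(x)=x^\top\mathcal Lx$. The spectral gap of $\mathcal H$, together with the Cauchy--Schwarz inequality along each path, gives $\sum_{v\in\mathcal H}x_v^2\le2s\mathcal D(x)/c_1$. If $i$ lies on a path $P$ with endpoint $v$, then $x_i^2\le2x_v^2+4s\mathcal D_P(x)$, where $\mathcal D_P$ is the part of $\mathcal D$ on $P$. Each path has at most $3s$ vertices, and each branch vertex lies on three paths. Hence
\[
\sum_ix_i^2\le(36/c_1+12)s^2\,\mathcal D(x).
\]
The smallest positive eigenvalue of $\mathcal L$ is thus $\Omega(s^{-2})$, and the largest is at most $6$. For small $c_2$, the condition number is at most $\chi$.

(ii) \emph{The case $\min\{m-1,n_0\}<2^{16}$.} Here $\min\{\ln(1+m),\Lambda\}=\mathcal O(1)$. Take $b=1$ and $D=s/16$. Let $Z_1$ be the set of vertices within distance $s/8$ of a branch vertex. Let $Z_2$ be the set of vertices at distance at least $3s/8$ from all branch vertices. Each set has at least $3n_0s/8\ge n/8$ vertices, and they are at distance at least $s/4$ from each other.

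Let $F$ equal one uniform random sign on $Z_1$, an independent one on $Z_2$, and zero elsewhere. Every ball of radius $D$ misses one of the two sets. Flipping the sign on that set is the required involution.

(iii) \emph{Groups for the remaining case.} Let $j_0\ge1$ be the largest integer with $J:=2^{2j_0+14}\le\min\{m-1,n_0\}$. Put $D=j_0s$, which has the required order.

Assign every vertex to a nearest branch vertex. That branch vertex is within distance $s$, so this gives $n_0$ cells with at most $4s$ vertices each. Partition the cells into $J$ groups, each with at most $2n_0/J$ cells. The fraction $\pi_j$ of vertices in group $j$ is at most $8/J$.

If two vertices are within distance $D$, their branch vertices are within distance $j_0+2$ in $\mathcal H$. A ball of that radius in $\mathcal H$ has at most $12\cdot2^{j_0}$ vertices. Since $96\cdot2^{j_0}/J\le J^{-1/2}$, we obtain two bounds:
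\begin{itemize}
\item The groups that meet a given ball of radius $D$ contain at most $nJ^{-1/2}$ vertices in total.
\item The set $B_j$ of vertices within distance $D$ of group $j$ has at most $nJ^{-1/2}$ elements.
\end{itemize}

(iv) \emph{The field for $r=1$.} Take $b=J$ and independent uniform signs $\omega_j$. For $i$ in group $j$, let $F(i)$ be $\sqrt J\,\omega_j$ times the $j$th coordinate vector. Then $|F(i)|_\diamond=1$ and $|\bar F|_2^2=J\sum_j\pi_j^2\le8$. Given a vertex, flip the signs of all groups that miss its ball of radius $D$. This changes $\bar F$ by at least $2(1-J^{-1/2})$ in $|\cdot|_\diamond$.

(v) \emph{The field for $r=\infty$.} Take $b=J+1$. Let $\omega$ be a uniform sign, and let $\Pi$ be an independent uniform permutation matrix on the coordinates $0,\dots,J$. Set
\[
F(i)=\omega\,\Pi\big(1,\bs 1_{B_1}(i),\dots,\bs 1_{B_J}(i)\big)^\top .
\]
Then $|F(i)|_\infty=1$ and $|\bar F|_2^2\le1+J\cdot J^{-1}=2$. If $i$ is in group $j$, entries $0$ and $j$ of the unpermuted vector both equal $1$ throughout the ball of radius $D$ about $i$. Composing $\Pi$ on the right with their transposition therefore leaves $F$ unchanged on this ball. It changes $\bar F$ by at least $1-J^{-1/2}$ in $|\cdot|_\infty$.

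In all three constructions, the random signs give $\E F(i)=0$. Property (iii) of the lemma holds for the fields in steps (ii) and (iv).
\end{proof}

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

\begin{proof}
(i) \emph{Smoothness and initial values.} Let $z\in\R^b$ satisfy $|z|_\diamond\le1$, so that $|z|_2\le\sqrt b$. With $t=|u|_2$, the function $u\mapsto\theta(t)\ip zu$ has gradient
\[
\theta(t)z+\theta'(t)\ip zu\,u/t .
\]
The second term has Euclidean norm at most $1$. The Hessian vanishes for $t<30\sqrt b$. Elsewhere its operator norm is at most $|z|_2(3|\theta'(t)|+t|\theta''(t)|)\le3/t\le1$. Thus $\ell_{k,i}$ is $\sqrt2$-Lipschitz and $1$-smooth for the $k$th component of the norm $|\cdot|_{(i)}$.

Let $\mathcal P_k$ be the orthogonal projection onto $C_k$. The map $w_k\mapsto u=w_k-\mathcal P_kw_k$ is $1$-Lipschitz, and $\nabla G_k=G'(|u|)u/|u|$, read as zero at $u=0$. Since $G'$ is supported in $[\alpha/2,\alpha]$, this gradient is bounded and Lipschitz with absolute constants.

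The functions $G_k$ and $\tau$ are bounded. By the product and chain rules, each link is therefore smooth in $(w_{k-1},w_k)$ with an absolute constant. Each $w_k$ appears in at most two links, and $|\cdot|_{(i)}$ is a Euclidean sum over $k$. Hence $h_i$ is $C_1$-smooth for an absolute $C_1$.

The differential of $h_i$ at $0$ is
\[
w\mapsto-\sum_k\big(1-G_{k-1}(0)\big)\frac1N\sum_c\ip{F_k^c(i)}{w_k^c},
\]
whose absolute value is at most $\sqrt K|w|_{(i)}$. Finally, $h(0)=0$ and
\[
h(w)\ge\sum_k\big(\tfrac12|w_k|^2-3|w_k|-2\tau_0\big)\ge-5K .
\]

(ii) \emph{Absence of stationary points.} Let $k$ be the first index with $w_k\notin C_k$. Then $G_{k-1}(w_{k-1})=0$. Write
\[
w_k-\bar F_k=z+\rho u,\qquad z=\mathcal P_kw_k-\bar F_k,\qquad\rho=\dist(w_k,C_k)>0,
\]
where $u$ is an outward unit normal to $C_k$ at $\mathcal P_kw_k$.

Link $k+1$, if present, contributes to $\nabla_{w_k}h$ a multiple of $u$. Its coefficient has absolute value at most $2\tau_0|G'(\rho)|\le\rho/2$, because $G'(\rho)=0$ for $\rho\le\alpha/2$. If the cutoff were absent from link $k$, the gradient would therefore be
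\[
g=z+\rho'u\qquad\text{for some }\rho'\ge\rho/2 .
\]
The point $\bar F_k+g$ lies on the outward normal ray, and hence outside $C_k$. Thus $\av g>\alpha$.

It remains to account for the cutoff. Let $\tilde g=\nabla_{w_k}h(w)$. If $|w_k^c|_2\le30\sqrt b$, then $\tilde g^c=g^c$. For every other $c$,
\[
|\tilde g^c-g^c|_\diamond\le|\tilde g^c-g^c|_2\le2|\bar F_k^c|_2\le6 .
\]
Replacing $z^c$ by zero keeps $\bar F_k+z$ inside $C_k$. Since $u$ is an outward normal, this implies $\ip{z^c}{u^c}\ge0$. It follows that $|g^c|_2\ge\frac12|z^c+\rho u^c|_2$. For these other $c$, \eqref{eq:diamond} now gives
\[
|g^c|_\diamond\ge\frac{|w_k^c-\bar F_k^c|_2}{2\sqrt b}\ge\frac{30\sqrt b-3}{2\sqrt b}>12 .
\]
Therefore $|\tilde g^c|_\diamond\ge\frac12|g^c|_\diamond$ for every $c$, and $\av{\tilde g}\ge\alpha/2$.
\end{proof}

\end{document}
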